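# The Optimal Ratio for Non-Monotone Fair k-Submodular Maximization under a Matroid Constraint Is 4/9

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative, non-monotone $k$-submodular function when the support must be independent in a matroid and the size of each component must lie between two fairness bounds. The ratio previously known for this problem is $1/25.976$, with every lower bound halved. We give a $(4/9-\epsilon)$-approximation that respects the matroid, all upper bounds and all lower bounds but one, which is at worst halved. It runs in polynomial time for every fixed $k$, and for arbitrary $k$ when the fairness bounds are at least of order $\epsilon^{-2}\log(k/\epsilon)$. We also prove that $4/9$ is optimal. For every $\epsilon>0$ there is a fixed $k$ for which ratio $4/9+\epsilon$ requires exponentially many value queries, even with no matroid and no lower bounds. The fair problem is therefore strictly harder than both submodular and $k$-submodular maximization under a matroid constraint.

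## 1 Introduction

Let $V$ be a set of $n$ elements, $\mathcal M$ a matroid on $V$, and $f$ a non-negative $k$-submodular function on tuples $\mathbf s=(S_1,\dots,S_k)$ of disjoint subsets of $V$. Given integers $0\le l_i\le u_i$, a tuple is *fair* if $l_i\le |S_i|\le u_i$ for every $i\in[k]$. The problem of **fair $k$-submodular maximization under a matroid constraint** (FkSM) asks for a fair tuple of largest value whose union is independent in $\mathcal M$. The case $l_1=\dots=l_k=0$ is called UFkSM. With a free matroid, UFkSM is maximization under individual size constraints [Ohsaka and Yoshida, 2015].

The components may stand for sensor types, topics or product categories, and the bounds prevent any of them from being neglected or overused. The problem was introduced in *Fairness k-submodular maximization subject to matroid constraint* [Anonymous], with non-monotone objectives as the main target. For such objectives, that paper obtains ratio $1/6.494-\epsilon$ for UFkSM. For FkSM it obtains $1/25.976-\epsilon$ while guaranteeing only $|S_i|\ge\lfloor l_i/2\rfloor$. Some relaxation is unavoidable: already for $k=1$, exact fairness includes submodular maximization over matroid bases, which has no constant-factor approximation [Vondrák, 2013].

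These ratios are far below those of the two parent problems. Under a matroid constraint alone, non-monotone submodular functions admit ratio $0.464$ [Aggarwal and Du, 2026], and non-monotone $k$-submodular functions with $k\ge2$ admit $0.48$ [Wang *et al.*, 2026]. This leaves open whether fairness has an inherent computational price and, if so, how large it is.

### 1.1 Our Contributions and Techniques

We determine this price. Call a tuple **almost fair** if its union is independent, $\lfloor l_i/2\rfloor\le|S_i|\le u_i$ for all $i$, and $|S_i|<l_i$ for at most one $i$.

- We give an algorithm that returns an almost fair tuple of expected value at least $(4/9-\epsilon)\mathrm{OPT}$ (Theorem 2). It takes polynomial time for every fixed $k$. It also does so for arbitrary $k$ if all but a constant number of the lower bounds (for UFkSM, upper bounds) are at least $K=\Theta(\epsilon^{-2}\log(k/\epsilon))$.
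- We prove that no larger constant is achievable for all fixed $k$, even under individual size constraints alone (Theorem 3).

Table 1: Results for non-monotone objectives. The earlier algorithms take polynomial time with no condition on $k$ or on the bounds.

| Problem | Reference | Approximation ratio | Lower bounds |
|---|---|---|---|
| UFkSM | [Anonymous] | $1/6.494-\epsilon$ | – |
| FkSM | [Anonymous] | $1/25.976-\epsilon$ | all halved |
| UFkSM, FkSM | Theorem 2 | $4/9-\epsilon$ | at most one halved |
| UFkSM, FkSM | Theorem 3 | $4/9+\epsilon$ is impossible | any relaxation |

**Our techniques.** We map every fractional solution $x$ to a point $y$ with $\frac59x\le y\le x$ in *every coordinate*, so that for all tuples $\mathbf o$,
$$f(\mathbf o)\le \tfrac94F(y)+\langle w(x),\mathbf 1_{\mathbf o}-x\rangle .$$
Here $F$ is the multilinear extension, and the vector $w(x)$ does not depend on $\mathbf o$. Online linear optimization removes the last term, and the coordinatewise bounds control fairness.

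The condition $y\le x$ is the main difficulty. Algorithms without fairness guard against negative marginal gains by moving probability to other labels, which the upper bounds forbid. Double greedy does not apply directly either, since the domain has no largest point. We first transform $\mathbf o$ until each element has only one undecided label, and then use a double-greedy comparison. The first transformation loses more than the algorithm gains. We charge the excess to an auxiliary chain, whose endpoint is chosen so that its value cancels against a term of the double-greedy comparison.

## 2 Related Work

**$k$-submodular maximization.** The unconstrained problem was studied by [Ward and Živný, 2016; Iwata *et al.*, 2016]. For non-monotone objectives and constraints on the support, ratio $1/3$ [Zhou *et al.*, 2025] was recently improved to $1/2$ for a cardinality or knapsack constraint [Chen *et al.*, 2026]. For a matroid it was improved to $\sqrt2-1$ [Chen *et al.*, 2026], then to more than $0.445$ [Aggarwal, 2026], and then to $0.48$ [Wang *et al.*, 2026]. These results place no bounds on the individual components. For individual size constraints, [Spaeh *et al.*, 2025] give a streaming algorithm with ratio up to $0.1589$. For monotone objectives with fairness and a total size bound, [Zhu *et al.*, 2024] obtain $1/3$.

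**Linearization.** The reduction to online linear optimization is that of [Pedramfar and Aggarwal, 2024]. The closest work to our algorithm is [Aggarwal, 2026], which applies it to $k$-submodular functions. That paper also uses element-by-element comparison, balanced vectors, and an auxiliary chain processed in order of its weights. It controls only the total mass of each element. It also reports an earlier $4/9$ linearization for ordinary DR-submodular functions; see [Aggarwal and Lu, 2026] for that line of work. We claim no novelty for the case $k=1$, where our argument is a form of double greedy [Buchbinder *et al.*, 2015]. What is new is that $4/9$ holds for every $k$ under the condition $y\le x$, and that it is then optimal.

**Hardness.** The upper bounds previously available for UFkSM come from $k=1$. They are $0.478$ [Oveis Gharan and Vondrák, 2011] and, more recently, about $0.47$ [Feldman and Kuhnle, 2026]. Our instance combines the cut structure of the former with a hidden labeling in the spirit of [Iwata *et al.*, 2016]. We smooth it by the method of [Vondrák, 2013].

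## 3 Preliminaries

**$k$-submodular notations.** A *$k$-set* is a tuple $\mathbf s=(S_1,\dots,S_k)$ of disjoint subsets of $V$, and $supp(\mathbf s)$ is their union. The *label* $\mathbf s(e)$ is $i$ if $e\in S_i$, and $0$ if $e\notin supp(\mathbf s)$. We write $\mathbf s\sqsubseteq\mathbf s'$ for componentwise inclusion, and $\langle e,i\rangle$ for the $k$-set that gives label $i$ to $e$ and labels nothing else. For $e\notin supp(\mathbf s)$, let $\Delta_{e,i}f(\mathbf s)=f(\mathbf s+\langle e,i\rangle)-f(\mathbf s)$.

A vector $a\in\mathbb R^k$ is *pairwise monotone* if $a_i+a_j\ge0$ whenever $i\ne j$. By [Ward and Živný, 2016], $f$ is $k$-submodular exactly when both of the following hold:

- *orthant submodularity*: $\Delta_{e,i}f(\mathbf s)\ge\Delta_{e,i}f(\mathbf s')$ for $\mathbf s\sqsubseteq\mathbf s'$ and $e\notin supp(\mathbf s')$;
- every vector $(\Delta_{e,i}f(\mathbf s))_{i\in[k]}$ is pairwise monotone.

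For $z\in\mathbb R_+^k$ let $|z|=\sum_iz_i$. Call $z$ *balanced* if $2z_i\le|z|$ for all $i$. Then
$$\langle z,a\rangle\ge0\quad\text{for balanced } z \text{ and pairwise monotone } a. \tag{1}$$
Indeed, if some $a_i<0$, all other entries are at least $-a_i$, so $\langle z,a\rangle\ge a_i(2z_i-|z|)\ge0$.

**Problem definition.** The function $f\ge0$ is given by a value oracle. The matroid $\mathcal M$, of rank $\mathfrak r$, is given by an independence oracle. We assume that a fair $k$-set with independent support exists, and denote the largest value of one by $\mathrm{OPT}$.

**Multilinear extension.** Let $\mathcal D$ be the set of points $x=(x_e)_{e\in V}$ with *blocks* $x_e\in\mathbb R_+^k$ satisfying $|x_e|\le1$. Put $x_{e,0}=1-|x_e|$. The extension $F(x)$ is the expected value of $f$ when each $e$ independently takes label $j\in\{0,\dots,k\}$ with probability $x_{e,j}$. Let $\mathbf 1_j\in\mathbb R^k$ be the $j$-th unit vector, with $\mathbf 1_0=0$. The point $\mathbf 1_{\mathbf s}\in\mathcal D$ has blocks $\mathbf 1_{\mathbf s(e)}$.

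The derivative $\partial_{e,i}F(x)$ is the expectation of $\Delta_{e,i}f$ over the labels of the other elements. This gives the first of three known lemmas.

**Lemma 1** ([Zhou *et al.*, 2025]). *$F$ is non-negative and affine in each block. The block gradient $\nabla_eF(x)$ is pairwise monotone and does not depend on $x_e$. If $x\le x'$ in $\mathcal D$, then $\nabla_eF(x)\ge\nabla_eF(x')$.*

**Lemma 2** (Online Frank–Wolfe [Hazan and Kale, 2012; Hazan, 2016]). *Let $P$ be a polytope of diameter at most $D$. There is a deterministic algorithm, using one linear optimization over $P$ per round, that chooses $x^\tau\in P$ from the vectors $w^1,\dots,w^{\tau-1}$ with the following guarantee. If $\|w^\tau\|_2\le G$ for all $\tau\le T$, then $\sum_{\tau\le T}\langle w^\tau,x-x^\tau\rangle\le O(DGT^{3/4})$ for every $x\in P$.*

**Lemma 3** (Swap rounding [Chekuri *et al.*, 2010]). *Given $z$ in the independence polytope of $\mathcal M$, one can sample $S\in\mathcal M$ in polynomial time such that:*

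- *$\Pr[e\in S]=z_e$ for all $e$;*
- *$\Pr[U\subseteq S]\le\prod_{e\in U}z_e$ and $\Pr[U\cap S=\emptyset]\le\prod_{e\in U}(1-z_e)$ for all $U\subseteq V$;*
- *for every submodular $g$, the value $\mathbb E[g(S)]$ is at least the multilinear extension of $g$ at $z$.*

Finally, let $M$ be the largest of $f(\mathbf 0)$ and the values $f(\langle e,i\rangle)$. Orthant submodularity gives $0\le f\le nM$, so every marginal gain has absolute value at most $nM$.

## 4 Algorithm for the Fractional Problem

This section presents FracSub (Algorithm 1), which works over any polytope $P\subseteq\mathcal D$. Its core is a rule that is applied to each block separately and does not query $f$.

**The block rule.** Given a block $z$, let $d\in[k]$ index a largest coordinate and put $q=z_d$. Let $z^\circ=z-q\mathbf 1_d$ and $m=|z^\circ|$. Define a block $v$ and numbers $\xi,\mu$ as follows.

- **Type A** ($q\le m$): $v=z$, $\xi=0$ and $\mu=0$.
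- **Type B** ($m<q\le\frac12$): $v=z^\circ+m\mathbf 1_d$, $\xi=\frac{q-m}{1-2m}$ and $\mu=0$.
- **Type C** ($q>\frac12$): $v=z^\circ+(1+\kappa)m\mathbf 1_d$, $\xi=q$ and $\mu=(1-q)\kappa$, where
$$\kappa=\frac{(2q-1)m}{(1-q)(1-m)+m}\in[0,2q-1]\qquad(\kappa=0\text{ if }m=0).$$

The block is *light* if $\xi<1/5$, and *heavy* otherwise. Put $\rho=1-|v|$ and
$$(p,c)=\begin{cases}\left(\frac{\xi}{1+\xi},\ \xi(1-\xi)\right)&\text{if the block is light,}\\[3pt] \left(\frac{4\xi+1}{9},\ \frac14\right)&\text{if it is heavy.}\end{cases}$$
Finally, define three blocks on the segment that starts at $v$ in direction $\mathbf 1_d$:
$$y=v+\rho p\mathbf 1_d,\qquad t=v+\rho\mathbf 1_d,\qquad b=\begin{cases}y&\text{if light,}\\ t&\text{if heavy.}\end{cases}$$

Applying the rule to every block of $x\in\mathcal D$ gives points $v,y,t,b$. We write $y(x)$ for $y$, and use a subscript $e$ for the quantities belonging to block $x_e$. The algorithm passes to the online learner a vector $w(x)$, defined in (4) below.

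**Algorithm 1: FracSub**

**Input:** $f$, a polytope $P\subseteq\mathcal D$, $\epsilon$

1. $T\leftarrow\Theta(n^8k^2/\epsilon^4)$
2. **for** $\tau=1,\dots,T$ **do**
   - obtain $x^\tau\in P$ from the algorithm of Lemma 2
   - give that algorithm an unbiased estimate $\hat w^\tau$ of $w(x^\tau)$
3. choose $\tau\in[T]$ uniformly at random
4. **return** $(x^\tau,y(x^\tau))$

**Theoretical Analysis.** Lemma 4 shows that the rule is compatible with fairness. It is proved in the Appendix.

**Lemma 4.** *For every block $z$ we have $v\le y\le z$ and $y\ge\frac59z$. Moreover, $0\le\xi\le q$ and $0\le\mu\le\frac1{12}$.*

We compare $y$ with an arbitrary $k$-set $\mathbf o$ through two **transformations**. For $j\in\{0,\dots,k\}$, let $\sigma(j)=\xi/q$ if $j=d$ and $\xi>0$, and let $\sigma(j)=0$ otherwise. With $z_0=1-|z|$, we have
$$0\le\sigma(j)\le1,\qquad \sum_{j=0}^kz_j\sigma(j)=\xi. \tag{2}$$
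The first transformation replaces the block $\mathbf 1_j$ by
$$h(j)=v+\rho\sigma(j)\mathbf 1_d,$$
which lies on the segment $[v,t]$. The second replaces $h(j)$ by $y$.

Lemma 5 bounds the loss in the first transformation. The vectors $a,a'$ will be gradients that depend on $\mathbf o$, whereas $A,B$ will depend only on $x$.

**Lemma 5.** *For every block $z$ there are linear forms $L_0,\dots,L_k$ in $(A,B)\in\mathbb R^k\times\mathbb R^k$, each with non-negative coefficients summing to at most $2$, such that:*

1. *if $a,a'$ are pairwise monotone, $a'\le a\le A$ and $a'\le B$, then $\langle\mathbf 1_j-h(j),a\rangle\le L_j(A,B)$ for every $j$;*
2. *$\sum_{j=0}^kz_jL_j(A,B)=\langle v,A\rangle+\mu\langle b,B\rangle$.*

*Proof.* Put $A_0=0$.

**Type A.** Here $h(j)=v=z$ is balanced. By (1), the forms $L_j=A_j$ satisfy both claims.

**Type B.** Again $v$ is balanced, so we take $L_j=A_j$ for $j\ne d$. Since $\rho\xi=q-m$,
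$$\langle\mathbf 1_d-h(d),a\rangle=\tfrac mq a_d-\langle v,a\rangle\le\tfrac mqA_d=:L_d.$$
The weighted sum of the forms is $\langle z^\circ,A\rangle+mA_d=\langle v,A\rangle$.

**Type C.** The block is heavy, and $b=t=h(d)=z^\circ+(1-m)\mathbf 1_d$. The vector $z^\circ+m\mathbf 1_d$ is balanced. Applying (1) to it, first with $a$ and then with $a'$, gives
$$\langle v,a\rangle\ge\kappa ma_d\ge\kappa ma'_d\ge-\kappa\langle z^\circ,a'\rangle\ge-\kappa\langle z^\circ,B\rangle .$$
For $j\neq d$ we have $h(j)=v$, so we may take $L_j=A_j+\kappa\langle z^\circ,B\rangle$.

For $j=d$ the quantity to bound is $ma_d-\langle z^\circ,a\rangle$. Its second term has two bounds:
$$-\langle z^\circ,a\rangle\le ma_d\le mA_d,\qquad -\langle z^\circ,a\rangle\le-\langle z^\circ,a'\rangle\le ma'_d\le mB_d .$$
Let $\lambda=(2q-1-\kappa)/q\in[0,1]$. Mixing the two bounds shows that we may take
$$L_d=m\big((2-\lambda)A_d+\lambda B_d\big).$$
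We have $q(2-\lambda)=1+\kappa$. The definition of $\kappa$ gives $qm\lambda=\kappa(1-q)(1-m)=\mu(1-m)$. Since the weights $z_j$ with $j\in\{0,\dots,k\}\setminus\{d\}$ sum to $1-q$,
$$\sum_{j=0}^kz_jL_j=\langle z^\circ,A\rangle+(1+\kappa)mA_d+\mu\langle z^\circ,B\rangle+\mu(1-m)B_d=\langle v,A\rangle+\mu\langle b,B\rangle .\qquad\square$$

We now define $w(x)$. Let **order 1** list $V$ by non-decreasing $\mu_e$, and let **order 2** list $V$ by non-decreasing $c_e$. Ties are broken by a fixed rule. Light elements have $c_e<4/25$, so they precede all heavy elements in order 2.

For $X,Y\in\mathcal D$, let $[X,Y]^1_e$ be the point that agrees with $X$ on the elements before $e$ in order 1, and with $Y$ on all other elements. Define $[X,Y]_e^2$ in the same way using order 2. Put
$$\begin{aligned}A_e&=\nabla_eF([v,0]^1_e),& B_e&=\nabla_eF([b,0]^1_e),\\ \alpha_e&=\partial_{e,d_e}F([y,v]^2_e),& \beta_e&=\partial_{e,d_e}F([y,t]^2_e).\end{aligned} \tag{3}$$
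For $j\in\{0,\dots,k\}$ and $i\in[k]$, define
$$\begin{aligned}\varphi_e(j)&=L_{e,j}(A_e,B_e)+\rho_e\big[\sigma_e(j)(1-p_e)\alpha_e-(1-\sigma_e(j))p_e\beta_e\big],\\ w(x)_{e,i}&=\varphi_e(i)-\varphi_e(0).\end{aligned} \tag{4}$$

The next lemma is the central inequality of the paper.

**Lemma 6.** *For every $x\in\mathcal D$ and every $k$-set $\mathbf o$,*
$$f(\mathbf o)\le\tfrac94F(y(x))+\langle w(x),\mathbf 1_{\mathbf o}-x\rangle .$$

*Proof.* Let $h\in\mathcal D$ be the point with blocks $h_e(\mathbf o(e))$.

**First transformation.** Change $\mathbf 1_{\mathbf o}$ into $h$ one block at a time, in order 1. The step at $e$ loses $\langle\mathbf 1_{\mathbf o(e)}-h_e(\mathbf o(e)),a\rangle$, where $a=\nabla_eF([h,\mathbf 1_{\mathbf o}]^1_e)$.

In every block, both $h$ and $b$ lie on the segment from $v$ to $t$. Their coordinatewise maximum $h\vee b$ therefore belongs to $\mathcal D$. Put $a'=\nabla_eF([h\vee b,\mathbf 1_{\mathbf o}]^1_e)$. We have
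$$[h\vee b,\mathbf 1_{\mathbf o}]^1_e\ge[h,\mathbf 1_{\mathbf o}]^1_e\ge[v,0]^1_e\qquad\text{and}\qquad[h\vee b,\mathbf 1_{\mathbf o}]^1_e\ge[b,0]^1_e .$$
Lemma 1 gives $a'\le a\le A_e$ and $a'\le B_e$. By Lemma 5, the step loses at most $L_{e,\mathbf o(e)}(A_e,B_e)$.

**Second transformation.** Change $h$ into $y$ in order 2. Write $\sigma=\sigma_e(\mathbf o(e))$ and $g=\partial_{e,d_e}F([y,h]^2_e)$. Since $v\le h\le t$, we have $\beta_e\le g\le\alpha_e$. The step at $e$ loses $\rho_e(\sigma-p_e)g$, and
$$(\sigma-p_e)g=\sigma(1-p_e)g-(1-\sigma)p_eg\le\sigma(1-p_e)\alpha_e-(1-\sigma)p_e\beta_e .$$
Adding the losses of both transformations gives
$$f(\mathbf o)-F(y)\le\sum_e\varphi_e(\mathbf o(e))=\langle w(x),\mathbf 1_{\mathbf o}-x\rangle+\sum_e\sum_{j=0}^kx_{e,j}\varphi_e(j). \tag{5}$$

**The last sum.** Direct substitution shows that
$$p-\xi(1-p)=c(1-p)-(1-\xi)p=\begin{cases}0&\text{for a light block,}\\(2\xi-1)^2/9&\text{for a heavy block.}\end{cases}$$
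Since $\alpha_e\ge\beta_e$, it follows that
$$\xi_e(1-p_e)\alpha_e-(1-\xi_e)p_e\beta_e\le p_e\alpha_e-c_e(1-p_e)\beta_e .$$
By (2) and Lemma 5, the last sum in (5) is thus at most
$$\sum_e\big(\langle v_e,A_e\rangle+\rho_ep_e\alpha_e\big)+\sum_e\mu_e\langle b_e,B_e\rangle+\sum_ec_e\big(-\rho_e(1-p_e)\beta_e\big). \tag{6}$$

The first sum telescopes along $0\to v\to y$. It equals $F(y)-F(0)\le F(y)$.

For the other two we use summation by parts. If $U_0,\dots,U_s\ge0$ and $0\le\theta_1\le\dots\le\theta_s$, then
$$\sum_{i=1}^s\theta_i(U_i-U_{i-1})=\theta_sU_s-\theta_1U_0-\sum_{i=1}^{s-1}(\theta_{i+1}-\theta_i)U_i\le\theta_sU_s. \tag{7}$$

The terms $\langle b_e,B_e\rangle$ are the increments of $F$ along the chain from $0$ to $b$ in order 1. By (7) and Lemma 4, the second sum in (6) is at most $\frac1{12}F(b)$.

The terms $-\rho_e(1-p_e)\beta_e$ are the increments of $F$ along the chain from $t$ to $y$ in order 2. After the light elements have been processed, this chain is exactly at $b$. By (7), the light elements contribute at most $\frac4{25}F(b)$. The heavy elements contribute exactly $\frac14(F(y)-F(b))$.

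Since $\frac1{12}+\frac4{25}<\frac14$ and $F(b)\ge0$, expression (6) is at most $\frac54F(y)$. Substituting into (5) proves the lemma. $\square$

**Theorem 1.** *Let $P\subseteq\mathcal D$ be a polytope over which linear functions can be optimized in polynomial time. In time $\mathrm{poly}(n,k,1/\epsilon)$, Algorithm 1 returns $x\in P$ and $y$ such that:*

- *$\frac59x\le y\le x$;*
- *$\mathbb E[F(y)]\ge\frac49f(\mathbf o)-\epsilon M$ for every $k$-set $\mathbf o$ with $\mathbf 1_{\mathbf o}\in P$.*

*Proof.* The first claim is Lemma 4.

Estimate each gradient in (3) by the marginal gains at one freshly sampled labeling. Formula (4) is linear in these gradients. We therefore obtain an unbiased estimate $\hat w$ from $O(nk)$ queries, with entries of absolute value at most $6nM$.

Lemma 2 applies with $D=\sqrt{2n}$ and $G=6nM\sqrt{nk}$. For our choice of $T$ it gives, for every outcome,
$$\frac1T\sum_\tau\langle\hat w^\tau,\mathbf 1_{\mathbf o}-x^\tau\rangle\le\epsilon M .$$
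The point $x^\tau$ is determined by the earlier rounds. Hence the same bound holds in expectation with $w(x^\tau)$ in place of $\hat w^\tau$. Averaging Lemma 6 over $\tau$ proves the second claim. $\square$

## 5 Algorithm for the General FkSM Problem

We now turn the fractional solution into an almost fair $k$-set. Let $\epsilon\le1/20$ and $K=\lceil C\epsilon^{-2}\log(k/\epsilon)\rceil$, where $C$ is a sufficiently large absolute constant. In an instance of UFkSM, label $i$ is *small* if $u_i<K$. In any other instance, it is small if $l_i<K$. Let $k_0$ be the number of small labels.

In **Phase 1**, the algorithm enumerates *guesses*. A guess consists of a set $J$ of small labels and a $k$-set $\mathbf g$ with independent support. It must satisfy $l_i\le|G_i|\le\min\{u_i,K-1\}$ for $i\in J$, and $G_i=\emptyset$ for $i\notin J$. There are at most $(n+2)^{k_0K}$ guesses. The *residual instance* of a guess is formed as follows.

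- Contract $supp(\mathbf g)$ in the matroid and delete all loops.
- Remove the labels in $J$, and use the objective $\mathbf s\mapsto f(\mathbf g+\mathbf s)$.
- Unless the original instance is one of UFkSM, replace each remaining $l_i$ by $\max\{l_i,K\}$.

The new objective is again non-negative, orthant submodular and pairwise monotone. A guess is discarded if some remaining label has $u_i<K$, or if the new lower bounds sum to more than the new rank. Adding $\mathbf g$ to an almost fair residual solution gives an almost fair solution of the original instance.

In **Phase 2**, all notation refers to the residual instance. Let $P$ consist of those $x\in\mathcal D$ for which $(|x_e|)_{e\in V}$ lies in the independence polytope of $\mathcal M$ and $l_i\le\sum_ex_{e,i}\le u_i$ for all $i$. The matroid polytope has a polynomial-time separation oracle, so linear optimization over $P$ takes polynomial time.

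For $x\in P$, define the *caps* $\bar u_i=u_i$ in the case of UFkSM, and $\bar u_i=\lfloor\sum_ex_{e,i}\rfloor$ otherwise. In both cases $\bar u_i\ge K$.

Following [Zhu *et al.*, 2024], call a $k$-set $\mathbf s$ *extendable* if its support is independent, $|S_i|\le u_i$ for all $i$, and $\sum_i\max\{|S_i|,l_i\}\le\mathfrak r$. Every $k$-set with independent support that respects the caps is extendable. For UFkSM this is immediate. Otherwise it follows from $l_i\le\bar u_i\le u_i$ and $\sum_i\bar u_i\le\mathfrak r$.

Phase 2 uses two subroutines, described in the Appendix along with the proofs of their guarantees. The first, Complete, restores the lower bounds. It uses the observation, made in [Anonymous], that elements can be added without loss as long as two labels are available.

**Lemma 7.** *Given an extendable $\mathbf s$, Complete returns in polynomial time an almost fair $k$-set of value at least $f(\mathbf s)/2$. If $|S_i|\ge l_i/2$ for all $i$, the value is at least $f(\mathbf s)$.*

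The second, Round, samples a $k$-set $\mathbf r=(R_1,\dots,R_k)$ with independent support. Call $\mathbf r$ *good* if $l_i/2\le|R_i|\le\bar u_i$ for all $i$, and *bad* otherwise. Let $\Pi=\max\{1,\max_i\lceil|R_i|/\bar u_i\rceil\}$. Then $\mathbf r$ can be split into $\Pi$ pieces that respect the caps.

**Lemma 8.** *If $x\in P$ and $\frac59x\le y\le x$, then $\mathbf r=\mathrm{Round}(y)$ satisfies*
$$\mathbb E[f(\mathbf r)]\ge(1-\epsilon)F(y)\qquad\text{and}\qquad\mathbb E\big[\Pi\cdot\mathbb 1\{\mathbf r\text{ is bad}\}\big]\le\epsilon .$$

**Algorithm 2: FairRound**

**Input:** $V,k,f,\mathcal M$, the bounds $l_i,u_i$, and $\epsilon$

1. **for** each guess $(J,\mathbf g)$ that is not discarded **do**
   - form the residual instance; if it has no labels or no elements, record $\mathbf g$ and go to the next guess
   - record $\mathbf g+\mathrm{Complete}(\mathbf 0)$, and $\mathbf g+\mathrm{Complete}(\langle e,i\rangle)$ for every residual pair $(e,i)$
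   - **repeat** $\lceil n/\epsilon\rceil$ times, independently:
     - $(x,y)\leftarrow\mathrm{FracSub}(f,P,\epsilon)$ and $\mathbf r\leftarrow\mathrm{Round}(y)$
     - split $\mathbf r$ into $\Pi$ pieces that respect the caps, and let $\mathbf r'$ be the most valuable one
     - record $\mathbf g+\mathrm{Complete}(\mathbf r')$
2. **return** the best recorded $k$-set

**Theorem 2.** *For every $\epsilon\in(0,1/20]$ and every non-negative $k$-submodular $f$, Algorithm 2 has the following properties.*

- *Its output is always almost fair. For UFkSM, the output is therefore feasible.*
- *Its expected value is at least $(\frac49-7\epsilon)\mathrm{OPT}$.*
- *It runs in time $(n+2)^{k_0K}\cdot\mathrm{poly}(n,k,1/\epsilon)$.*

*Proof.* Every argument passed to Complete has independent support and respects the caps of some $x\in P$. It is thus extendable, and Lemma 7 gives the first claim. The running time follows from the number of guesses and Theorem 1.

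For the ratio, let $\mathbf o=(O_1,\dots,O_k)$ be optimal. Consider the guess in which $J$ is the set of small labels with $|O_i|<K$, and $G_i=O_i$ for $i\in J$. This guess is not discarded, and the rest of $\mathbf o$ is a fair residual solution of value $\mathrm{OPT}$. If no labels or no elements remain, then $\mathbf g=\mathbf o$ is recorded. Otherwise we work in this residual instance.

If $M\ge2\,\mathrm{OPT}$, then by Lemma 7 the completion of $\mathbf 0$ or of a singleton has value at least $\mathrm{OPT}$. Assume therefore that $M<2\,\mathrm{OPT}$.

Let $Z$ be the value recorded in one repetition. If $\Pr[Z\ge\mathrm{OPT}]\ge\epsilon/n$, then some repetition reaches $\mathrm{OPT}$ with probability at least $1-1/e>4/9$, and we are done. Assume therefore that $\Pr[Z\ge\mathrm{OPT}]<\epsilon/n$.

If $\mathbf r$ is good, then $\Pi=1$ and $Z\ge f(\mathbf r)$ by Lemma 7. In all cases, orthant submodularity and non-negativity imply that $f(\mathbf r)$ is at most the sum of the values of its pieces. Hence $f(\mathbf r)\le2\Pi Z$. We also have $f(\mathbf r)\le nM\le2n\,\mathrm{OPT}$. These three bounds give
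$$f(\mathbf r)\le Z+2\,\mathrm{OPT}\cdot\Pi\cdot\mathbb 1\{\mathbf r\text{ is bad}\}+2n\,\mathrm{OPT}\cdot\mathbb 1\{Z\ge\mathrm{OPT}\}.$$
Taking expectations and using Lemma 8 and Theorem 1, we obtain
$$\mathbb E[Z]\ge(1-\epsilon)\left(\tfrac49-2\epsilon\right)\mathrm{OPT}-4\epsilon\,\mathrm{OPT}\ge\left(\tfrac49-7\epsilon\right)\mathrm{OPT}.\qquad\square$$

## 6 Hardness of the FkSM Problem

We show that $4/9$ cannot be improved. The instance hides a cut in one part of the ground set and a labeling in another. Its value is governed by four statistics, which range over
$$\Omega=\{(p,q,a,b)\in[0,1]^4:\ a+b\le1\}.$$
The letters in this section are unrelated to those of the block rule.

For $\eta\in(0,1)$, put $g(a)=\sqrt{1+\eta-a}$ and $h(a)=\int_0^ag(s)\,ds$, and define
$$\Phi(p,q,a,b)=\tfrac12\Big[p+q-2pq+\big(1-\tfrac{p+q}2\big)h(a)+(1-q)\,b\,g(a)\Big].$$
The hidden solution corresponds to $(1,0,0,1)$, where $\Phi\ge1$. An algorithm will only see points with $p\approx q$ and $b\approx0$. Since $h(1)\le\frac23+\sqrt\eta$, we have
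$$\Phi(s,s,a,0)\le(1-s)\left(s+\tfrac13\right)+\sqrt\eta\le\tfrac49+\sqrt\eta . \tag{8}$$

Lemma 9, proved in the Appendix, modifies $\Phi$ so that nearby points reveal nothing about the hidden solution.

**Lemma 9.** *For every $\eta\in(0,1)$ there are $\delta>0$ and smooth functions $\hat\Phi,\hat\Psi:\Omega\to\mathbb R_+$ such that:*

1. *all second partial derivatives of $\hat\Phi$ are non-positive, and $\partial_a\hat\Phi,\partial_b\hat\Phi\ge0$;*
2. *$\hat\Phi(1,0,0,1)\ge1$;*
3. *$\hat\Psi$ depends only on $p+q$ and $a+b$, and $\hat\Psi\le\frac49+9\sqrt\eta$;*
4. *$\hat\Phi=\hat\Psi$ whenever $(p-q)^2+b^2\le\delta^2$.*

**Theorem 3.** *For every $\epsilon>0$ there are $k$ and $c>0$ such that every randomized $(\frac49+\epsilon)$-approximation algorithm for UFkSM with $k$ labels makes at least $e^{cn}$ value queries, for infinitely many $n$. This holds even for the free matroid.*

*Proof.* Choose $\eta$ with $10\sqrt\eta\le\epsilon/2$, and apply Lemma 9. Let $\Lambda\ge1$ bound $|\partial_p\hat\Phi|$ and $|\partial_q\hat\Phi|$ on $\Omega$. Fix integers $k\ge1+4/\delta$ and $L\ge\Lambda k/\eta$.

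**The instance.** The ground set consists of a set $H$ of $2LN$ elements, arranged in $LN$ pairs, and a set $W$ of $N$ elements. Thus $n=(2L+1)N$. The upper bounds are $u_1=n$ and $u_i=N$ for $i\ge2$.

In each pair, one element is chosen uniformly at random to be *marked*. Each element of $W$ receives a uniformly random *correct label* in $\{2,\dots,k\}$. All these choices are independent. For a $k$-set $\mathbf s$, define:

- $p$ and $q$ as the numbers of marked and unmarked elements of $H\cap S_1$, divided by $LN$;
- $b$ as the fraction of $W$ that has its correct label;
- $a$ as the fraction of $W$ that has an incorrect label in $\{2,\dots,k\}$.

The objective is
$$f(\mathbf s)=\hat\Phi(p,q,a,b)+\frac{\Lambda}{LN}\sum_{i\ge2}|H\cap S_i|. \tag{9}$$

**$k$-submodularity.** Each marginal gain is either a constant or the increment of $\hat\Phi$ over a fixed step in one coordinate. The four statistics are non-decreasing under $\sqsubseteq$, and all second partial derivatives of $\hat\Phi$ are non-positive on the convex set $\Omega$. Hence $f$ is orthant submodular.

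Every marginal gain of an element of $W$ is non-negative. For an element of $H$, label $1$ has gain at least $-\Lambda/(LN)$, and every other label has gain exactly $\Lambda/(LN)$. Hence $f$ is pairwise monotone. It is clearly non-negative.

**The gap.** Give label $1$ to the marked elements and the correct labels to $W$. This $k$-set is feasible, so $\mathrm{OPT}\ge1$.

Let $f_0$ be defined by (9) with $\hat\Psi$ in place of $\hat\Phi$. It does not depend on the random choices. On feasible $k$-sets, the last term of (9) is at most $\Lambda k/L\le\eta$. Hence $f_0\le\frac49+\frac\epsilon2$ on all feasible $k$-sets.

**Indistinguishability.** Fix a $k$-set $\mathbf s$. The difference $p-q$ is a sum of $LN$ independent mean-zero terms, each of absolute value at most $1/(LN)$. The statistic $b$ is an average of $N$ independent indicators, and $\mathbb E[b]\le\delta/4$. By Hoeffding's inequality, both $|p-q|\le\delta/2$ and $b\le\delta/2$ hold except with probability at most $3e^{-\delta^2N/8}$. When they hold, $f(\mathbf s)=f_0(\mathbf s)$.

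Now fix the random bits of an algorithm that makes at most $Q$ queries, and answer its queries according to $f_0$. Its queries and output form a list of at most $Q+1$ $k$-sets, independent of the hidden choices. Except with probability $3(Q+1)e^{-\delta^2N/8}$, the functions $f$ and $f_0$ agree on this list. In that case the run on $f$ is identical, and its output has value at most $\frac49+\frac\epsilon2$.

A feasible output never has value above $\mathrm{OPT}$. Averaging over the random bits and the instance gives
$$\mathbb E\left[\frac{f(\text{output})}{\mathrm{OPT}}\right]\le\frac49+\frac\epsilon2+3(Q+1)e^{-\delta^2N/8}.$$
Ratio $\frac49+\epsilon$ therefore requires $Q+1\ge\frac\epsilon6e^{\delta^2N/8}$, which is exponential in $n$. $\square$

## 7 Conclusions

The best ratio for non-monotone FkSM that is achievable for every fixed $k$ is $4/9$. This holds for UFkSM with no violation, and for FkSM whether one or all lower bounds may be halved. Since the two parent problems admit ratios $0.464$ and $0.48$, fairness across components has a provable computational price.

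Our algorithm is theoretical, and its running time is a large polynomial. Two questions remain open. The first is the best ratio when the number of small labels is unbounded, where our enumeration is not polynomial. The second is the exact threshold for each particular $k$: we show only that it is at least $4/9$ and tends to $4/9$ as $k$ grows.

## Appendix

### A Deferred Proofs

**Proof of Lemma 4.** The blocks $v$, $y$ and $z$ agree outside coordinate $d$. Both formulas for $p$ give $\frac59\xi\le p\le\xi$ on their ranges of $\xi$.

*Type A.* Here $p=0$ and $v=y=z$.

*Type B.* Here $\rho=1-2m>0$, $q=m+\rho\xi$ and $y_d=m+\rho p$. Hence $v_d\le y_d\le q$ and $y_d\ge\frac59q$. The inequality $\xi\le q$ is equivalent to $2mq\le m$, which holds because $q\le\frac12$.

*Type C.* Here $m\le1-q<\frac12$. Since $\kappa\le2q-1$, we have $v_d\le2qm\le q$. Thus $v\le z$, $\rho\ge0$ and $v\le y$. Since $|v|\ge2m$, we also have $v_d\le q|v|$, and therefore $y_d\le q|v|+\rho q=q$. For the lower bound, $p=(4q+1)/9\le\frac59$ gives
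$$y_d=p+m(1-2p)+\kappa m(1-p)\ge p-\frac m9\ge p-\frac{1-q}9=\frac{5q}9 .$$

It remains to bound $\mu$, which is non-zero only in Type C with $m>0$. Put $s=1-q\in[m,\frac12)$. The fraction $m/(s+m(1-s))$ increases with $m$, so
$$\mu=s(1-2s)\,\frac{m}{s+m(1-s)}\le\frac{s(1-2s)}{2-s}\le\frac{1/8}{3/2}=\frac1{12}.\qquad\square$$

**Proof of Lemma 7.** Call label $i$ *deficient* if $|S_i|<l_i$. Complete proceeds in two steps.

First, suppose that two labels are deficient. Extendability gives $|supp(\mathbf s)|<\mathfrak r$, so some element can be added while keeping the support independent. By pairwise monotonicity, one of the two labels has non-negative gain on that element. Add the element with that label. This preserves extendability. Repeat until at most one label is deficient.

If now $|S_i|\ge\lfloor l_i/2\rfloor$ for all $i$, return $\mathbf s$. No value has been lost, which proves the second claim.

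Otherwise, let $i$ be the deficient label. We choose between two disjoint extensions, as [Lee *et al.*, 2009] do for matroid bases. By extendability, there is a set $E$ of $l_i-|S_i|$ new elements such that $supp(\mathbf s)\cup E$ is independent. Split $E$ into sets $E_1,E_2$ whose sizes differ by at most one. Let $\mathbf s_U$ denote $\mathbf s$ with $U$ added to component $i$. Orthant submodularity gives
$$f(\mathbf s_{E_1})+f(\mathbf s_{E_2})\ge f(\mathbf s)+f(\mathbf s_E)\ge f(\mathbf s).$$
Return the better of $\mathbf s_{E_1}$ and $\mathbf s_{E_2}$. In both, component $i$ has size between $\lfloor(l_i+|S_i|)/2\rfloor$ and $l_i$, so both are almost fair. $\square$

**Proof of Lemma 8.** Round follows the scheme of [Zhou *et al.*, 2025]. Put $y'=(1-\epsilon)y$. Independently give each element $e$ label $i$ with probability $y'_{e,i}/|y'_e|$, or an arbitrary label if $y'_e=0$. Independently of these labels, sample $S$ by Lemma 3 from the point $(|y'_e|)_{e\in V}$. This point lies in the independence polytope because $y'\le x$. Let $\mathbf r$ be the labeling restricted to $S$.

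For a fixed labeling, $f$ is a submodular function of $S$. Applying Lemma 3 and averaging over the labeling gives $\mathbb E[f(\mathbf r)]\ge F(y')$. By Lemma 1, $F$ is concave along the segment from $0$ to $y$, and $F(0)\ge0$. Hence $F(y')\ge(1-\epsilon)F(y)$.

Fix a label $i$. Conditioning on the labeling and using Lemma 3, we get for every $U\subseteq V$
$$\Pr[U\subseteq R_i]\le\prod_{e\in U}y'_{e,i},\qquad\Pr[U\cap R_i=\emptyset]\le\prod_{e\in U}(1-y'_{e,i}),$$
and $\Pr[e\in R_i]=y'_{e,i}$. Thus $|R_i|$ satisfies both Chernoff bounds [Panconesi and Srinivasan, 1997], and its variance is at most its mean. Since $\bar u_i\ge K\ge2/\epsilon$ and $\epsilon\le1/20$,
$$\tfrac{19}{36}\,l_i\le\mathbb E|R_i|\le(1-\epsilon)(\bar u_i+1)\le\left(1-\tfrac\epsilon2\right)\bar u_i .$$
Each $l_i$ is either $0$ or at least $K$. A union bound over the labels therefore gives
$$\Pr[\mathbf r\text{ is bad}]\le2ke^{-\Omega(\epsilon^2K)}\le\frac{\epsilon^2}{5k}$$
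when $C$ is large enough. Moreover,
$$\mathbb E[\Pi^2]\le\sum_i\mathbb E\big[(1+|R_i|/\bar u_i)^2\big]\le5k .$$
The Cauchy–Schwarz inequality now gives the second claim. $\square$

**Proof of Lemma 9.** *Signs of the derivatives of $\Phi$.* The function $\Phi$ is smooth and non-negative on $\Omega$. We have $g',g''<0$. Since $b\le1-a\le g^2$, we also have $-bg'=b/(2g)\le g/2$. Therefore
$$2\Phi_a=\left(1-\tfrac{p+q}2\right)g+(1-q)bg'\ge\tfrac{1-p}2\,g\ge0,\qquad2\Phi_b=(1-q)g\ge0 .$$
The derivatives $\Phi_{pp},\Phi_{qq},\Phi_{bb},\Phi_{pb}$ vanish. The remaining second derivatives are non-positive:
$$2\Phi_{pq}=-2,\qquad2\Phi_{pa}=-\tfrac g2,\qquad2\Phi_{qa}=-\tfrac g2-bg',\qquad2\Phi_{qb}=-g,$$
$$2\Phi_{ab}=(1-q)g',\qquad2\Phi_{aa}=\left(1-\tfrac{p+q}2\right)g'+(1-q)bg''.$$

*Symmetrization.* Let $\pi(p,q,a,b)=(\frac{p+q}2,\frac{p+q}2,a+b,0)$ and $\Psi=\Phi\circ\pi$. The map $\pi$ is linear with a non-negative matrix, and it maps $\Omega$ into itself. Hence $\Psi$ is non-negative, has non-positive second partial derivatives, and satisfies $\Psi_a,\Psi_b\ge0$. By (8), $\Psi\le\frac49+\sqrt\eta$.

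At points with $p=q$ and $b=0$, we have $\Phi_p=\Phi_q$ and $\Phi_a=\Phi_b$. The difference $E=\Phi-\Psi$ and its gradient therefore vanish at these points. Put $r=\sqrt{(p-q)^2+b^2}$. Every point of $\Omega$ is within distance $\sqrt2\,r$ of its image under $\pi$. Taylor's theorem gives $|E|=O(r^2)$ and $\|\nabla E\|=O(r)$. Here and below, the implied constants depend only on $\eta$.

*Interpolation.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\gamma\in(0,1)$, put $\delta=e^{-1/\gamma}$ and $\omega=\chi(1+\gamma\ln r)$, with $\omega=0$ when $r=0$. The function $\omega$ is smooth on $\Omega$. It vanishes for $r\le\delta$ and equals $1$ for $r\ge1$. Its first derivatives are $O(\gamma/r)$, and its second derivatives are $O(\gamma/r^2)$.

Let $\tilde\Phi=\Psi+\omega E=(1-\omega)\Psi+\omega\Phi\ge0$. By the product rule and the bounds on $E$, entrywise,
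$$\nabla\tilde\Phi=(1-\omega)\nabla\Psi+\omega\nabla\Phi+O(\gamma),\qquad\nabla^2\tilde\Phi=(1-\omega)\nabla^2\Psi+\omega\nabla^2\Phi+O(\gamma).$$
Choose $\gamma$ so small that every error term has absolute value at most $\eta$.

*Correction.* Let $\psi(s)=4s-s^2/2$. On $[0,3]$ we have $0\le\psi\le8$, $\psi'\ge1$ and $\psi''=-1$. Define
$$\hat\Phi=\tilde\Phi+\eta\,\psi(p+q+a+b),\qquad\hat\Psi=\Psi+\eta\,\psi(p+q+a+b).$$
The added term absorbs the errors, which proves property 1. At $(1,0,0,1)$ we have $r=\sqrt2$ and $\omega=1$, which proves property 2. Property 3 follows from $\hat\Psi\le\frac49+\sqrt\eta+8\eta$. Property 4 holds because $\omega=0$ for $r\le\delta$. $\square$
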